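\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\textbf{Unmeasured Confounding without an Instrumental Variable: Identification and Estimation under the Additive Hazards Model for Survival Data and Competing Risks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variable methods for censored outcomes commonly assume an additive hazards model in which the unobserved confounder is independent of the observed covariates. We show that such a model very nearly determines the causal survival curves by itself, with no instrument and no model for the choice of treatment. We allow any number of treatments, each with its own baseline hazard, and a confounder that is an arbitrary stochastic process. Every covariate may affect the hazard directly, through an arbitrary function that is constant or polynomial in time. If the covariates are relevant to the choice of treatment, the counterfactual survival curves are determined up to finitely many possibilities. For a binary treatment there are at most two, and two can occur. The curves are unique when the confounder is constant in time and the covariates remain relevant for the patients at lowest risk. Under uniqueness and a rank condition, we estimate the curves at the same rate as the confounded ones, and obtain asymptotically normal root-$n$ estimators of average effects with a closed-form variance estimate. All results extend to cumulative incidence functions under competing risks.
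\end{abstract}

\noindent\textbf{\textit{Keywords:}} Additive hazards model; Causal inference; Exclusion restriction; Multiple treatments; Unobserved confounding.

\section{Introduction}

When treatment is not randomized, patients who receive different treatments usually differ in ways that the data do not record. The standard remedy is an instrumental variable (IV) \cite{air}. An IV must influence treatment, be independent of the unobserved confounder, and have no direct effect on the outcome. The last requirement, the exclusion restriction, is often the hardest to defend.

For survival outcomes much of the IV methodology rests on the additive hazards model \cite{aalen,linying}. Two-stage estimators were proposed by Tchetgen Tchetgen et al.~\cite{tt15} and Li et al.~\cite{lfb}, and extended to competing risks by Zheng et al.~\cite{zheng}. Ying, Xu and Murphy \cite{yxm} developed inference for two-stage residual inclusion (2SRI) with a generalized linear first stage, in order to handle binary treatments. Martinussen et al.~\cite{mvtz} dispensed with the first-stage model and allowed the treatment effect to vary with time. All of these methods require the exclusion restriction.

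Methods that relax it ask for something in its place. Building on Lewbel \cite{lewbel}, Tchetgen Tchetgen, Sun and Walter \cite{genius} allow the instrument a time-varying direct effect on the hazard. They require the mean of the treatment to be additive in the instrument and the confounder, which generally fails under a logistic model. Other approaches use interactions among several instruments \cite{bu} or negative controls \cite{prox}. For uncensored outcomes, Pan et al.~\cite{pan} combine linear outcome regressions with a nonlinear propensity score and a threshold model of selection. The result closest in form to ours is due to Loh \cite{loh}. He showed that an independent, excluded binary instrument determines the regression on a $K$-valued treatment up to at most $K!$ possibilities.

Our question comes from the prostate cancer analysis in \cite{yxm}. The instrument there is a region's preference for conservative management, although regions may also differ in the quality of care. Four types of therapy are reduced to one binary treatment. At the same time the model assumes that the confounder is independent of \emph{all} the observed covariates, and that their effects are constant in time. We show that these two assumptions can do the work of the instrument, for any number of treatments and in a considerably larger model. The reason is that frail patients die first. Confounding therefore changes during follow-up, in a way that depends on how treatment was allocated, whereas a direct effect of a covariate keeps its form.

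We prove that the counterfactual survival curves are determined up to finitely many possibilities, under a relevance condition and no other restriction on how treatment is chosen (Theorem \ref{thm:finite}). For a binary treatment the sharp bound is two (Theorem \ref{thm:two}). With a time-constant confounder the curves are unique for a large class of selection mechanisms that includes the multinomial logistic model (Theorem \ref{thm:unique}). To our knowledge these are the first such results for hazard models that use no excluded variable, no proxy, no selection model, and no restriction on the functional form in the covariates.

Section \ref{sec:surv} gives these results and the accompanying estimators for right-censored data. Section \ref{sec:comp} treats competing risks. Section \ref{sec:ex} contains two examples, one showing sharpness and one verifying our conditions, and Section \ref{sec:disc} discusses limitations. Proofs are in the Appendix.

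\section{Additive hazards model for survival data}\label{sec:surv}

Let $X\in\{1,\dots,K\}$, $K\ge2$, be the treatment, and let $Z$ collect the observed covariates, including any would-be instrument. Let $T^x$ be the failure time under treatment $x$, $T=T^X$, and $C$ the censoring time. We observe $n$ independent copies of $(T^*,\delta,X,Z)$, where $T^*=\min(T,C)$ and $\delta=\one\{T\le C\}$. Follow-up is over $[0,\tau]$. We assume that $C$ is independent of $T$ given $(X,Z)$ and that $\P(C>\tau\mid X,Z)>0$. The law of the data then determines
\[
S_x(t,z)=\P(T>t,\,X=x\mid Z=z),\qquad p_x(z)=S_x(0,z).
\]

The unobserved confounder is a stochastic process $U$ with integrable paths, such that $T^x$ is independent of $X$ given $(Z,U)$. Our model for the hazard of $T^x$ is
\begin{equation}\label{eq:model}
\lambda^x(t\mid Z,U)=\lambda_x(t)+\gamma_x(t,Z)+U(t),\qquad U\text{ independent of }Z.
\end{equation}
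The $\lambda_x$ are arbitrary integrable functions. Each $\gamma_x(t,z)$ is a polynomial in $t$ of degree less than a fixed integer $r\geq1$, whose coefficients are arbitrary measurable functions of $z$. The law of $X$ given $(Z,U)$ is not modeled. The hazard model of \cite{yxm} is the special case in which $r=1$, $U$ and the treatment effect are constant in time, and $\gamma_x$ is linear in $z$ and does not involve the instrument.

Our targets are the counterfactual survival curves, or equivalently
\[
\Lambda_x(t,z)=-\log\P(T^x>t\mid Z=z),\qquad x=1,\dots,K.
\]
The difference $\Lambda_x-\Lambda_{x'}$ is the cumulative causal hazard difference. Let $\cP$ be the space of real polynomials of degree at most $r$ that vanish at $0$. A \emph{candidate} is a vector $\Lambda'=(\Lambda'_1,\dots,\Lambda'_K)$ of measurable functions of the form
\begin{equation}\label{eq:cand}
\Lambda'_x(t,z)=L_x(t)+H_x(t,z),\qquad L_x\text{ continuous},\quad L_x(0)=0,\quad H_x(\cdot,z)\in\cP.
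\end{equation}
We call $(L_1,\dots,L_K)$, taken modulo $\cP^K$, its \emph{baseline}. Proposition \ref{prp:balance} in the Appendix shows that $\Lambda$ is a candidate and satisfies
\begin{equation}\label{eq:balance}
\sum_{x=1}^K S_x(t,Z)\,e^{\Lambda_x(t,Z)}=1\quad\text{for all }t\in[0,\tau],\text{ almost surely.}
\end{equation}
This is a conditional version of the identity underlying \cite{mvtz}. Its terms
\[
a_x(t,z)=S_x(t,z)e^{\Lambda_x(t,z)}=\P(X=x\mid T^1>t,\,Z=z)
\]
are the treatment probabilities among patients who would survive to time $t$ under a fixed treatment. A \emph{solution} is any candidate that satisfies \eqref{eq:balance}.

We say that a random vector $v\in\R^K$ is \emph{in general position} if $\P(c^\top v=0)=0$ for every $c\ne0$.

\begin{ass}[Relevance]\label{ass:rel}
For every $t\in[0,\tau]$, the vector $a(t,Z)=(a_x(t,Z))_{x\le K}$ is in general position.
\end{ass}

For $K=2$ this says that $a_1(t,Z)$ has a continuous distribution. We call a solution $\Lambda'$ \emph{relevant} if the same holds for $(S_xe^{\Lambda'_x})_{x\le K}$. Every mechanism that obeys \eqref{eq:model} and Condition \ref{ass:rel}, and reproduces the law of the data, yields a relevant solution. Bounds on the number of solutions are therefore bounds on the identified set.

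\begin{thm}\label{thm:finite}
Under \eqref{eq:model} and Condition \ref{ass:rel}, the relevant solutions have only finitely many baselines. Moreover, there are finite sets $\mathcal L(z)$, determined by the law of the data, such that every relevant solution satisfies $\Lambda'(\cdot,Z)\in\mathcal L(Z)$ almost surely.
\end{thm}

\begin{thm}\label{thm:two}
Under \eqref{eq:model} and Condition \ref{ass:rel} with $K=2$, let $\Lambda'$ and $\Lambda''$ be any solutions. Then almost surely two of $\Lambda(\cdot,Z)$, $\Lambda'(\cdot,Z)$ and $\Lambda''(\cdot,Z)$ coincide on $[0,\tau]$. That is, a patient's true pair of counterfactual survival curves has at most one rival.
\end{thm}

Section \ref{sec:sharp} shows that a rival can exist. The next result gives a condition that excludes it. If $U$ is constant in time, its support has a finite lower endpoint $u_0$, because hazards are nonnegative. Write $\pi_x(u,z)=\P(X=x\mid U=u,Z=z)$.

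\begin{thm}\label{thm:unique}
Under \eqref{eq:model}, suppose that $U$ is constant in time, that $\pi(u,z)$ is continuous in $u$ at $u_0$, and that $\pi(u_0,Z)$ is in general position. Then for all $K$ and $r$, every solution satisfies $\Lambda'(\cdot,Z)=\Lambda(\cdot,Z)$ almost surely.
\end{thm}

The hypotheses of Theorem \ref{thm:unique} concern only the true mechanism. Its conclusion excludes all other solutions, including those that would come from time-varying confounders, so an estimator can be based on \eqref{eq:balance} alone.

\begin{rem}
All three theorems can be applied conditionally on further covariates, on which $U$ and the baseline hazards may then depend arbitrarily. A shift of $U$ that depends on $Z$ and is constant in time is also allowed, since it can be absorbed into $\gamma_x$. Thus regions may differ both in quality of care and in the level of unmeasured risk.
\end{rem}

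\begin{rem}
We do not use the 2SRI assumption $U=\rho_0\Delta+\epsilon$, where $\Delta=X-\E(X\mid Z)$ and $\epsilon$ is independent of $(X,Z)$. For a binary treatment with $0<p_1(Z)<1$, it is compatible with the independence of $U$ and $Z$ only in trivial cases. Indeed, the characteristic function of $\epsilon$ is nonzero near the origin and $\Delta$ is bounded, so the law of $\rho_0\Delta$ given $Z$ cannot depend on $Z$. Hence $\rho_0=0$ or $p_1(Z)$ is constant.
\end{rem}

We now turn to estimation, which has two stages. In the first we compute any uniformly consistent estimator $\hat S_x$ of the observable functions $S_x$. In the second we solve \eqref{eq:balance} approximately:
\begin{equation}\label{eq:est}
\hat\Lambda\in\arg\min_{\Lambda'\in\cK}\Big\|\sum_x\hat S_xe^{\Lambda'_x}-1\Big\|.
\end{equation}
Here $\|\cdot\|$ is the supremum norm over $[0,\tau]\times\cZ$, $\cZ$ is the support of $Z$, and $\cK$ is a compact class of candidates, such as those in a H\"older ball.

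To describe the behavior of \eqref{eq:balance} near $\Lambda$, fix distinct times $t_1,\dots,t_m\in(0,\tau]$, $m>r$, not necessarily in increasing order. Make the decomposition \eqref{eq:cand} unique by requiring that $L_x$ vanish at the last $r$ of them. Write $H_x(t,z)=g_x(z)^\top\phi(t)$ with $\phi(t)=(t,\dots,t^r)^\top$, and stack the $g_x$ into $g(z)\in\R^{Kr}$. Let $\ell$ collect the values $\ell_{jx}=L_x(t_j)$, $j\le m-r$. At these times, the derivatives of the left side of \eqref{eq:balance} with respect to $g(z)$ and $\ell$ are the matrices $A(z)$ and $B(z)$ given by
\[
\{A(z)\dot g\}_j=\sum_xa_x(t_j,z)\,\dot g_x^\top\phi(t_j),\qquad
\{B(z)\dot\ell\}_j=\sum_xa_x(t_j,z)\,\dot\ell_{jx},\qquad j\le m,
\]
with $\dot\ell_{jx}=0$ for $j>m-r$. Put
\[
Q=I-A(A^\top A)^{-1}A^\top,\qquad \Omega=\E\{(B^\top QB)(Z)\}.
\]
Conditions \ref{ass:compact}--\ref{ass:rank} in the Appendix ask for continuity, a unique solution in $\cK$, a first-stage rate $\|\hat S-S\|=O_p(\varepsilon_n)$, and full rank of $A(z)$ and $\Omega$.

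\begin{thm}\label{thm:rate}
Under \eqref{eq:model} and Conditions \ref{ass:rel}--\ref{ass:rank}, $\|\hat\Lambda-\Lambda\|=O_p(\varepsilon_n)$.
\end{thm}

Next consider an average $\theta=\E f\{\Lambda(t_m,Z)\}$, where $f:\R^K\to\R$ is twice continuously differentiable. The choice $f(v)=v_2-v_1$ gives the average cumulative hazard difference at $t_m$, and $f(v)=e^{-v_2}-e^{-v_1}$ gives the causal difference in survival probability. Define weights $k(z)\in\R^m$ by
\begin{equation}\label{eq:k}
d(z)=\nabla f\{\Lambda(t_m,z)\}\otimes\phi(t_m),\qquad k^0=A(A^\top A)^{-1}d,\qquad
k=k^0-QB\,\Omega^{-1}\E\{(B^\top k^0)(Z)\}.
\end{equation}
This projection is in the spirit of Chamberlain \cite{chamberlain}, and we combine it with cross-fitting \cite{dml}. Split the sample into two halves. For each subject, compute $\hat S$, $\hat\Lambda$ and $\hat k$ from the other half. To obtain $\hat k$, replace $\Lambda$ by $\hat\Lambda$, $a_x$ by $\hat S_xe^{\hat\Lambda_x}$ and expectations by averages, and set $\hat k=0$ if a matrix is singular.

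Let $N_i(t)=\one\{T_i^*\le t,\delta_i=1\}$ and $N_i^c(t)=\one\{T_i^*\le t,\delta_i=0\}$. Let $\hat G$ be the full-sample Kaplan--Meier estimator of $G(t)=\P(C>t)$. With $\hat W_{ij}=\exp\hat\Lambda_{X_i}(t_j,Z_i)$, our estimator is
\begin{equation}\label{eq:theta}
\hat\theta=\frac1n\sum_{i=1}^n\hat\psi_i,\qquad
\hat\psi_i=f\{\hat\Lambda(t_m,Z_i)\}-\sum_{j=1}^m\hat k_j(Z_i)\Big[\hat W_{ij}\Big\{1-\frac{N_i(t_j)}{\hat G(T_i^*-)}\Big\}-1\Big].
\end{equation}

\begin{thm}\label{thm:clt}
Assume \eqref{eq:model} and Conditions \ref{ass:rel}--\ref{ass:rank} with $\varepsilon_n=o(n^{-1/4})$. Suppose also that $C$ is independent of $(T,X,Z)$ and that $G$ is continuous on $[0,\tau]$ with $G(0)=1$. Then $\sqrt n(\hat\theta-\theta)$ converges in distribution to a centered normal law, whose variance is consistently estimated by $\hat\Sigma_1-\hat\Sigma_2$, where
\begin{gather*}
\hat\Sigma_1=\frac1n\sum_i(\hat\psi_i-\hat\theta)^2,\qquad
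\hat\Sigma_2=\frac1n\sum_i\int_0^\tau\Big\{\frac{\hat q(u)}{\hat y(u)}\Big\}^2dN_i^c(u),\qquad
\hat y(u)=\frac1n\sum_i\one\{T_i^*\ge u\},\\
\hat q(u)=\frac1n\sum_i\hat R_i\one\{T_i^*>u\},\qquad
\hat R_i=\sum_j\hat k_j(Z_i)\hat W_{ij}\frac{N_i(t_j)}{\hat G(T_i^*-)}.
\end{gather*}
\end{thm}

\begin{rem}
For functions of smoothness $s$ in $d_Z$ continuous covariates, the usual nonparametric rate is $\varepsilon_n=(\log n/n)^{s/(2s+d_Z)}$ \cite{stone}. By Theorem \ref{thm:rate}, removing the confounding costs nothing in this rate. Theorem \ref{thm:clt} then applies when $s>d_Z/2$.
\end{rem}

\section{Competing risks}\label{sec:comp}

Now let $J^x$ be the cause of failure under treatment $x$, let $J=J^X$, and take cause $1$ as the cause of interest. The independence assumptions of Section \ref{sec:surv} are made for $(T^x,J^x)$ and $(T,J)$ in place of $T^x$ and $T$. We assume that the subdistribution hazard \cite{finegray} is additive:
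\begin{equation}\label{eq:compmodel}
-\frac{d}{dt}\log\{1-\P(T^x\le t,J^x=1\mid Z,U)\}=\lambda_x(t)+\gamma_x(t,Z)+U(t),
\end{equation}
with $\lambda_x$, $\gamma_x$ and $U$ as in \eqref{eq:model}. The other causes are not modeled. Redefine
\begin{gather*}
S_x(t,z)=p_x(z)-\P(T\le t,J=1,X=x\mid Z=z),\qquad N_i(t)=\one\{T_i^*\le t,\delta_i=1,J_i=1\},\\
\Lambda_x(t,z)=-\log\{1-\P(T^x\le t,J^x=1\mid Z=z)\},
\end{gather*}
and again set $a_x=S_xe^{\Lambda_x}$.

\begin{thm}\label{thm:comp}
With these definitions and \eqref{eq:compmodel} in place of \eqref{eq:model}, Theorems \ref{thm:finite}--\ref{thm:rate} remain true. So does Theorem \ref{thm:clt}, provided that $\P(T>\tau)>0$.
\end{thm}

In particular, $1-\exp\{-\hat\Lambda_x(t,z)\}$ estimates the cumulative incidence that a patient with covariates $z$ would have under treatment $x$.

\section{Examples}\label{sec:ex}

\subsection{A model with $K!$ solutions}\label{sec:sharp}

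Let $p(Z)$ have a density on the simplex, and let $U$ be uniform on $[0,1]$ and independent of $Z$. Cut $[0,1]$ into consecutive intervals of lengths $p_1(Z),\dots,p_K(Z)$, and let $X$ index the interval that contains $U$. Take $\lambda^x=2+U$, so that treatment has no effect.

Placing the intervals in another order translates the $x$th one by some $h_x(Z)\in(-1,1)$. The variable $U'=U+h_X(Z)$ is again uniform and independent of $Z$. The model $\lambda^x=2-h_x(Z)+U'$ has positive hazards, satisfies \eqref{eq:model}, and generates the same data. The $K!$ orders give different vectors $h(Z)$, and hence different counterfactual curves.

Each of these models satisfies Condition \ref{ass:rel}. This is clear at $t=0$. For $t>0$, label the intervals in their order and let $P_x=p_1+\dots+p_x$, $P_0=0$. Then $c^\top a(t,Z)$ is proportional to $\sum_xc_x(e^{-tP_{x-1}}-e^{-tP_x})$, which for $c\ne0$ is a nonzero analytic function of $(P_1,\dots,P_{K-1})$.

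Thus ``finite'' cannot be replaced by ``unique'' in Theorem \ref{thm:finite}, and Theorem \ref{thm:two} is sharp. For $K=2$ the example is a survival analogue of Olsen's selection model \cite{olsen}, in which an excluded variable is known to be needed.

\subsection{Multinomial logistic choice of treatment}

The next model is the usual first stage with the confounder included. The estimators make no use of it.

\begin{prp}\label{prp:logit}
In \eqref{eq:model} or \eqref{eq:compmodel}, let $U$ be constant in time and let
\[
\pi_x(u,z)=\frac{e^{\alpha_x(z)+\kappa_xu}}{\sum_{x'}e^{\alpha_{x'}(z)+\kappa_{x'}u}},
\]
where $(\alpha_x(Z)-\alpha_1(Z))_{2\le x\le K}$ has a density.
\begin{enumerate}
\item[(i)] For any law of $U$, Condition \ref{ass:rel} holds and the solution is unique.
\item[(ii)] Suppose in addition that $\cZ$ is compact, the $\alpha_x$ are continuous, the $\kappa_x$ are distinct, and $U$ takes exactly $M$ values, where $K<M<\infty$. Then for every $r$ and every target time $t_m$, the rank condition (Condition \ref{ass:rank}) holds for some finite set of times and for all larger ones.
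\end{enumerate}
\end{prp}

The rank condition is preserved by small uniform perturbations of $a$. It therefore also holds when a sufficiently small bounded continuous variable is added to the confounder in (ii).

\section{Discussion}\label{sec:disc}

The assumptions that usually accompany an instrument in an additive hazards analysis already determine the causal survival curves up to a finite set, and often uniquely. A doubtful instrument can therefore be included as an ordinary covariate, and its direct effect estimated along with the treatment effects.

Identification now rests on the additivity and independence in \eqref{eq:model}, and on the restriction on how covariate effects change with time. Some restriction of the last kind is necessary. Without it, every positive continuous probability vector $a'(t,z)$ with $a'(0,z)=p(z)$ would give a solution $\Lambda'_x=\log(a'_x/S_x)$. Our model and that of \cite{genius} are accordingly not nested: theirs restricts selection, and ours restricts the time course of direct effects.

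Theorems \ref{thm:rate} and \ref{thm:clt} hold at a fixed law. The rank condition fails when there is no confounding, because $a$ is then constant in time, although the identification theorems still apply. The normal approximation may be poor near such laws. The information comes from the depletion of frail patients, so we expect large variances when events are rare or $r$ is large. We have not studied the estimators numerically and make no claim of efficiency. We also do not know whether $K!$ is the largest number of possibilities when $K\ge3$ and $r=1$.

\section{Appendix}

\subsection{Preparations}

The first three lemmas are classical. Lemma \ref{lem:compact} combines two facts from \cite{chirka}: any intersection of analytic subsets of $\mathbb C^N$ is analytic, and a compact analytic subset is finite. Lemma \ref{lem:km} is the linearization of the Kaplan--Meier estimator \cite{fh}.

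\begin{lem}\label{lem:compact}
If the set of common zeros of a family of entire functions on $\mathbb C^N$ is bounded, then it is finite.
\end{lem}

\begin{lem}\label{lem:km}
Let $C$ be independent of $T$, with cumulative hazard $\Lambda^c$ continuous on $[0,\tau]$ and $\Lambda^c(0)=0$. Let $y(u)=\P(T^*\ge u)$, with $y(\tau)>0$, and $M_i^c(t)=N_i^c(t)-\int_0^t\one\{T_i^*\ge u\}d\Lambda^c(u)$. Uniformly in $t\le\tau$,
\[
\frac{G(t)}{\hat G(t-)}-1=\frac1n\sum_{i=1}^n\int_{[0,t)}\frac{dM_i^c}{y}+o_p(n^{-1/2})=O_p(n^{-1/2}).
\]
\end{lem}

\begin{lem}\label{lem:exp}
Let $H_1,\dots,H_N$ be distinct complex polynomials that vanish at $0$. If $P_1,\dots,P_N$ are polynomials and $\sum_iP_ie^{H_i}=0$ on a real interval, then all $P_i=0$.
\end{lem}

\begin{proof}
Divide by $e^{H_N}$ and differentiate until $P_N$ disappears. If $H$ is nonconstant and $P\ne0$, then $(Pe^H)'=(P'+PH')e^H$ has a nonzero polynomial coefficient. The claim follows by induction on $N$.
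\end{proof}

We will eliminate the unknown baselines from \eqref{eq:balance} by a determinant. For $v=(v^0,\dots,v^K)$ with $v^j\in\R^K$, and an array $H=(H_{jx})$, let $D(v,H)$ be the determinant of the matrix with rows
\[
\big(1,\ v^j_1e^{H_{j1}},\ \dots,\ v^j_Ke^{H_{jK}}\big),\qquad j=0,\dots,K.
\]
Summing over the permutations $\sigma$ of $\{0,\dots,K\}$,
\begin{equation}\label{eq:det}
D(v,H)=\sum_\sigma w_\sigma(v)\,e^{E_\sigma},\qquad
w_\sigma(v)=\sgn(\sigma)\prod_{x=1}^Kv_x^{\sigma(x)},\qquad E_\sigma=\sum_{x=1}^KH_{\sigma(x),x}.
\end{equation}
Let $\sigma_x$ be $\sigma$ with the values $\sigma(0)$ and $\sigma(x)$ interchanged. Since $E_\sigma-E_{\sigma_x}=H_{\sigma(x),x}-H_{\sigma(0),x}$,
\begin{equation}\label{eq:equal}
\text{if all the }E_\sigma\text{ are equal, then }H_{jx}\text{ does not depend on }j.
\end{equation}

\begin{lem}\label{lem:det}
Let $v^0,\dots,v^K$ be independent copies of a random probability vector in general position. Almost surely $\det(v^1,\dots,v^K)\ne0$, and $\sum_{\sigma\in\cC}w_\sigma(v)\ne0$ for every nonempty proper subset $\cC$ of the permutations.
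\end{lem}

\begin{proof}
A nonzero multilinear form in independent vectors in general position is almost surely nonzero. This follows by induction, conditioning on all vectors but one, and it gives the first claim. Since each $v^j$ sums to one,
\[
\sum_{\sigma\in\cC}w_\sigma(v)=\sum_{\sigma\in\cC}\sum_{x=1}^Kv_x^{\sigma(0)}w_\sigma(v),
\]
and the right side is multilinear in $(v^0,\dots,v^K)$. The monomial indexed by $(\sigma,x)$ can arise from only one other pair, namely $(\sigma_x,x)$. If the form is zero, $\cC$ is therefore closed under all the maps $\sigma\mapsto\sigma_x$. The transpositions $(0\ x)$ generate the symmetric group, so $\cC$ is empty or contains every permutation. Finally, there are only finitely many sets $\cC$.
\end{proof}

The next lemma is used only for Theorem \ref{thm:two}. Together with that theorem it resembles results on unit equations over function fields \cite{bmz}, on which we do not rely.

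\begin{lem}\label{lem:split}
Let $b_1,\dots,b_N$ be continuous on $[0,\tau]$. Suppose that $s_l(\cdot,z)\in\cP$ and
$\sum_lb_l(t)e^{s_l(t,z)}=0$ for all $t\in[0,\tau]$ and all $z$ in a set $\cZ_0$. Then there is a countable additive subgroup $\Gamma\subset\cP$ such that, for every $z\in\cZ_0$ and every coset $\Gamma'$ of $\Gamma$,
\[
\sum_{l:\ s_l(\cdot,z)\in\Gamma'}b_l(t)e^{s_l(t,z)}=0\quad\text{for all }t\in[0,\tau].
\]
\end{lem}

\begin{proof}
Regard the rows $(e^{s_l(\cdot,z)})_{l\le N}$ as vectors over the field of meromorphic functions. Choose $z_1,\dots,z_k$ whose rows form a basis of their span, and let $\Gamma$ be generated by the polynomials $s_l(\cdot,z_i)$. The matrix of these $k$ rows has a $k\times k$ minor $\mu$ that is not identically zero.

Cramer's rule gives $N-k$ null vectors whose entries are linear combinations of the functions $e^H$, $H\in\Gamma$. At each $t$ with $\mu(t)\ne0$, their values span the null space of the numerical matrix. Each such null vector $\nu$ satisfies $\sum_l\nu_le^{s_l(\cdot,z)}=0$ for every $z\in\cZ_0$. Terms from different cosets involve different exponentials, so by Lemma \ref{lem:exp} the sum over each coset vanishes.

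When $\mu(t)\ne0$, the vector $b(t)$ is a linear combination of the vectors $\nu(t)$, and the claim follows at $t$. Continuity extends it to the finitely many zeros of $\mu$ in $[0,\tau]$.
\end{proof}

\subsection{Additive hazards model for survival data}

\begin{prp}\label{prp:balance}
Under \eqref{eq:model}, $\Lambda$ is a solution, and
\begin{equation}\label{eq:a}
a_x(t,z)=\frac{\E[\one\{X=x\}e^{-\int_0^tU}\mid Z=z]}{\E e^{-\int_0^tU}}.
\end{equation}
\end{prp}

\begin{proof}
Hazards are nonnegative and $U$ is independent of $Z$. Hence, for some fixed $z$, almost surely $\int_0^tU\ge-\int_0^t\{\lambda_1(s)+\gamma_1(s,z)\}ds$ for all $t$. By dominated convergence, $\E e^{-\int_0^tU}$ is finite, positive and continuous in $t$. Put $I_x(t,z)=\int_0^t\{\lambda_x(s)+\gamma_x(s,z)\}ds$. Then
\[
e^{-\Lambda_x(t,z)}=e^{-I_x(t,z)}\,\E e^{-\int_0^tU},\qquad
S_x(t,z)=e^{-I_x(t,z)}\,\E[\one\{X=x\}e^{-\int_0^tU}\mid Z=z].
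\]
The first identity gives \eqref{eq:cand}. Their ratio gives \eqref{eq:a}, whose sum over $x$ is one.
\end{proof}

In particular $S_x(\cdot,z)$ is continuous. Under Condition \ref{ass:rel} all the $p_x(Z)$ are positive almost surely, and by \eqref{eq:a} so are the $a_x(t,Z)$, for all $t$ at once.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\cP_{\mathbb C}$ be the complexification of $\cP$. For an array $H$ of elements of $\cP_{\mathbb C}$, let $|H|$ be the largest of the numbers $|h|^{1/l}$, where $h$ runs over the coefficients of $t^l$, $1\le l\le r$. If $|H^{(n)}|\to\infty$, the rescaled arrays $s\mapsto H^{(n)}(s/|H^{(n)}|)$ have size one. A subsequence of them therefore converges to a nonzero array $\tilde H$, which we call a rescaled limit.

\emph{Step 1: choice of covariate values.} Suppose that $\Lambda^{(1)},\Lambda^{(2)},\dots$ are relevant solutions with distinct baselines. Lemma \ref{lem:det} and countable additivity allow us to choose $z_0,\dots,z_K$ with three properties:
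\begin{enumerate}
\item[(a)] every $\Lambda^{(i)}$ satisfies \eqref{eq:balance} at every $z_j$;
\item[(b)] for $v=(p(z_0),\dots,p(z_K))$, no nonempty proper subsum of the $w_\sigma(v)$ vanishes;
\item[(c)] the matrix $\big(S_x(t,z_j)e^{\Lambda^{(i)}_x(t,z_j)}\big)_{1\le j,x\le K}$ is invertible for every $i$ and every rational $t\in[0,\tau]$.
\end{enumerate}

\emph{Step 2: a finite set of polynomial arrays.} Let $v(t)=(S(t,z_0),\dots,S(t,z_K))$. Let $\mathcal H$ be the set of arrays with entries $H_{jx}\in\cP_{\mathbb C}$ and $H_{0x}=0$ such that
\[
D\{v(t),H(t)\}=0\quad\text{for all }t\in[0,\tau].
\]
For each $t$ the left side is an entire function of the coefficients of $H$.

Suppose that $\mathcal H$ is unbounded, and take a rescaled limit $\tilde H$. Setting $t=s/|H^{(n)}|$ and using $v(t)\to v$ as $t\to0$, we obtain $D\{v,\tilde H(s)\}=0$ for $s\in[0,1]$. Group the permutations in \eqref{eq:det} according to the polynomial $E_\sigma$. By Lemma \ref{lem:exp} the $w_\sigma(v)$ sum to zero in each group, so by (b) there is only one group. Then \eqref{eq:equal} gives $\tilde H_{jx}=\tilde H_{0x}=0$, a contradiction. Thus $\mathcal H$ is bounded, and it is finite by Lemma \ref{lem:compact}.

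\emph{Step 3: finitely many baselines.} For each $i$, the array $H_{jx}=\Lambda^{(i)}_x(\cdot,z_j)-\Lambda^{(i)}_x(\cdot,z_0)$ belongs to $\mathcal H$. Indeed, by (a),
\begin{equation}\label{eq:linear}
\sum_xS_x(t,z_j)e^{H_{jx}(t)}\,e^{\Lambda_x^{(i)}(t,z_0)}=1,\qquad j=0,\dots,K,
\end{equation}
so the columns of the matrix defining $D$ are linearly dependent. Two of the solutions must then share the same array. By (c), the system \eqref{eq:linear} determines $\Lambda^{(i)}(t,z_0)$ from the array at rational $t$, and hence at all $t$ by continuity. These two solutions have the same baseline, contrary to our assumption.

\emph{Step 4: finitely many curves for each baseline.} Fix a representative $L$ of one of the baselines, and a point $z$ with all $p_x(z)>0$. Consider the set of $H\in\cP_{\mathbb C}^K$ such that $\sum_xS_x(t,z)e^{L_x(t)+H_x(t)}=1$ on $[0,\tau]$. If it were unbounded, a rescaled limit would satisfy $\sum_xp_x(z)e^{\tilde H_x(s)}=1$ on $[0,1]$ with some $\tilde H_x\ne0$. The total coefficient of that exponential is positive, which contradicts Lemma \ref{lem:exp}. So the set is finite, by Lemma \ref{lem:compact}. Let $\mathcal L(z)$ consist of the resulting real vectors $L+H$, over the finitely many baselines.
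\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Put $\rho_x=e^{\Lambda'_x-\Lambda_x}$ and $\tilde\rho_x=e^{\Lambda''_x-\Lambda_x}$. By \eqref{eq:cand}, $\rho_x(t,z)=c_x(t)e^{H_x(t,z)}$ with $c_x$ continuous, $c_x(0)=1$ and $H_x(\cdot,z)\in\cP$, and similarly for $\tilde\rho_x$.

For $z$ outside a null set and all $t$, the three points $(1,1)$, $\rho$ and $\tilde\rho$ lie on the line $\{v:a_1v_1+a_2v_2=1\}$, where $a_1,a_2>0$. Collinearity gives
\begin{equation}\label{eq:six}
\rho_1\tilde\rho_2+\tilde\rho_1+\rho_2=\tilde\rho_1\rho_2+\rho_1+\tilde\rho_2.
\end{equation}
Apply Lemma \ref{lem:split} to these six terms, and fix $z$. At $t=0$ every term equals one, so each coset contains equally many terms from the two sides. There are two cases.

\emph{Case 1: some coset contains exactly one term from each side.} These two terms are equal for all $t$. After cancellation, the nine possible equalities are
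\[
\rho_x=1,\quad\tilde\rho_x=1,\quad\rho_x=\tilde\rho_x\quad(x=1,2),\qquad
\rho_1=\rho_2,\quad\tilde\rho_1=\tilde\rho_2,\quad\rho_1/\rho_2=\tilde\rho_1/\tilde\rho_2.
\]
Each says that two of the three points share a coordinate or the ratio of their coordinates. A positive point on the line is determined by either. Hence two of the three solutions coincide at $z$ for all $t$.

\emph{Case 2: all six terms lie in one coset.} Comparing $\rho_1\tilde\rho_2$ with $\tilde\rho_2$, and $\tilde\rho_1\rho_2$ with $\tilde\rho_1$, shows that $H_1(\cdot,z)$ and $H_2(\cdot,z)$ lie in $\Gamma$. So $\rho(\cdot,z)$ belongs to a countable set of functions that does not depend on $z$. Let $\rho^*$ be a member of this set with $\rho^*(t)\ne(1,1)$ for some $t$. On the event $\rho(\cdot,Z)=\rho^*$ we have $\sum_xa_x(t,Z)\{\rho^*_x(t)-1\}=0$, so this event has probability zero by Condition \ref{ass:rel}. Hence $\Lambda'(\cdot,z)=\Lambda(\cdot,z)$ for almost all $z$ that fall under Case 2.
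\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
By \eqref{eq:a}, $a_x(t,z)=\E\{\pi_x(U,z)e^{-tU}\}/\E e^{-tU}$. Since $U\ge u_0$, this formula defines an analytic function of $t\in(0,\infty)$. As $t\to\infty$, the law of $U$ tilted by $e^{-tU}$ converges weakly to the point mass at $u_0$. Hence $a(t,z)\to\pi(u_0,z)$.

Let $\Lambda'$ be a solution, and write $e^{\Lambda'_x-\Lambda_x}=c_x(t)e^{H_x(t,z)}$ with $H_x(\cdot,z)\in\cP$. Take independent copies $Z_0,\dots,Z_K$ of $Z$. Set $v^j(t)=a(t,Z_j)$, $v^j(\infty)=\pi(u_0,Z_j)$ and $H_{jx}=H_x(\cdot,Z_j)$. Almost surely, \eqref{eq:balance} gives $D\{v(t),H(t)\}=0$ on $[0,\tau]$, and then for all $t>0$ by analyticity.

Among the polynomials $E_\sigma$, let $E^*$ be the largest for large $t$, and let $\cC=\{\sigma:E_\sigma=E^*\}$. For $\sigma\notin\cC$ the polynomial $E_\sigma-E^*$ is nonconstant, so it tends to $-\infty$. Dividing \eqref{eq:det} by $e^{E^*}$ and letting $t\to\infty$ gives $\sum_{\sigma\in\cC}w_\sigma\{v(\infty)\}=0$. By Lemma \ref{lem:det}, $\cC$ contains every permutation. By \eqref{eq:equal}, $H(\cdot,Z_0)=H(\cdot,Z_1)$ almost surely.

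Thus $H(\cdot,Z)$ is almost surely constant, and we absorb it into $c$. Then $\sum_xa_x(t,Z_j)\{c_x(t)-1\}=0$ for all $j$ and $t\le\tau$. The analytic function $\det\{v^1(t),\dots,v^K(t)\}$ has a nonzero limit by Lemma \ref{lem:det}, so its zeros in $(0,\infty)$ are isolated. Hence $c_x=1$ on a dense subset of $[0,\tau]$, and everywhere by continuity.
\end{proof}

The regularity conditions for estimation are as follows.

\begin{ass}\label{ass:compact}
The support $\cZ$ is a compact subset of a Euclidean space, and each $S_x$ is continuous on $[0,\tau]\times\cZ$. The class $\cK$ consists of continuous candidates, is compact in $\|\cdot\|$, contains $\Lambda$, and contains no other solution.
\end{ass}

\begin{ass}\label{ass:first}
$\|\hat S-S\|=O_p(\varepsilon_n)$, where $n^{-1/2}\le\varepsilon_n\to0$, whether $\hat S$ is computed from the full sample or from one half.
\end{ass}

\begin{ass}\label{ass:rank}
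$A(z)$ has full column rank for every $z\in\cZ$, and $\Omega$ is positive definite.
\end{ass}

By continuity, \eqref{eq:balance} then holds at every $z\in\cZ$, and $(A^\top A)^{-1}$ is bounded on $\cZ$. Below, $\lesssim$ denotes inequality up to a nonrandom constant that does not depend on $n$.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\Psi(\Lambda')=\sum_xS_xe^{\Lambda'_x}-1=\sum_xa_x(e^{\Lambda'_x-\Lambda_x}-1)$. The class $\cK$ is bounded and contains $\Lambda$, so \eqref{eq:est} and the triangle inequality give $\|\Psi(\hat\Lambda)\|\lesssim\|\hat S-S\|$. The continuous function $\|\Psi(\cdot)\|$ vanishes on the compact set $\cK$ only at $\Lambda$. Hence $e_n=\|\hat\Lambda-\Lambda\|\to0$ in probability. By Taylor expansion,
\begin{equation}\label{eq:taylor}
\Big\|\sum_xa_x(\hat\Lambda_x-\Lambda_x)\Big\|\lesssim\zeta_n:=\|\hat S-S\|+e_n^2.
\end{equation}

At the times $t_j$ this says that $|A(\hat g-g)+B(\hat\ell-\ell)|\lesssim\zeta_n$ uniformly on $\cZ$. Apply the projection $Q$, square, and integrate over the law of $Z$. This gives $(\hat\ell-\ell)^\top\Omega(\hat\ell-\ell)\lesssim\zeta_n^2$. Therefore $|\hat\ell-\ell|\lesssim\zeta_n$, and then $\|\hat g-g\|\lesssim\zeta_n$.

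Returning to \eqref{eq:taylor}, we get $|a(t,z)^\top\{\hat L(t)-L(t)\}|\lesssim\zeta_n$ for all $t$ and $z$. The matrix $\E\{a(t,Z)a(t,Z)^\top\}$ is continuous in $t$, and positive definite by Condition \ref{ass:rel}. So $\|\hat L-L\|\lesssim\zeta_n$. Altogether $e_n\lesssim\|\hat S-S\|+e_n^2$. Since $e_n=o_p(1)$, it follows that $e_n=O_p(\varepsilon_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Theorem \ref{thm:rate} applies to each half of the sample. Averages of the true matrices in \eqref{eq:k} are within $O_p(n^{-1/2})$ of their means, and inversion is Lipschitz near the uniformly invertible matrices involved. Hence $\|\hat k-k\|=O_p(\varepsilon_n)$. Since $A^\top Q=0$, \eqref{eq:k} also gives
\begin{equation}\label{eq:orth}
A^\top k=d,\qquad\E\{(B^\top k)(Z)\}=0.
\end{equation}
Let $\tilde\psi_i,\tilde R_i$ be $\hat\psi_i,\hat R_i$ with $G$ in place of $\hat G$. Let $\psi_i,R_i$ use the true $G$, $\Lambda$ and $k$. Independent censoring gives
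\begin{equation}\label{eq:ipcw}
\E\big[\one\{X=x\}\{1-N(t)/G(T^*)\}\mid Z=z\big]=S_x(t,z),
\end{equation}
so $\E\psi_i=\theta$ by \eqref{eq:balance}.

\emph{The effect of estimating $\Lambda$ and $k$.} Condition on the half of the sample that does not contain subject $i$. By \eqref{eq:ipcw} and Taylor expansion, the conditional mean of $\tilde\psi_i-\psi_i$ is
\[
\int\Big[d^\top(\hat g-g)-k^\top\{A(\hat g-g)+B(\hat\ell-\ell)\}\Big]d\P_Z+O_p(\varepsilon_n^2).
\]
Here we used $L(t_m)=\hat L(t_m)=0$. The integral vanishes by \eqref{eq:orth}. Also, $\tilde\psi_i-\psi_i$ is $O_p(\varepsilon_n)$ uniformly in the data of subject $i$. Chebyshev's inequality, applied conditionally in each half, yields $n^{-1}\sum_i(\tilde\psi_i-\psi_i)=o_p(n^{-1/2})$.

\emph{The effect of estimating $G$.} We have $\hat\psi_i-\tilde\psi_i=\tilde R_i\{G(T_i^*)/\hat G(T_i^*-)-1\}$. Both $\tilde R_i$ and $R_i$ vanish when $T_i^*>\tau$, and $\max_i|\tilde R_i-R_i|=o_p(1)$. By Lemma \ref{lem:km},
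\[
\frac1n\sum_i(\hat\psi_i-\tilde\psi_i)=\frac1{n^2}\sum_{i,l}R_i\int_{[0,T_i^*)}\frac{dM_l^c}{y}+o_p(n^{-1/2})
=\frac1n\sum_l\chi_l+o_p(n^{-1/2}),
\]
where $\chi_l=\int_0^\tau(q/y)\,dM^c_l$ and $q(u)=\E[R\one\{T^*>u\}]$. The last step is the projection of a $V$-statistic with bounded kernel. Therefore $\hat\theta-\theta=n^{-1}\sum_i(\psi_i-\theta+\chi_i)+o_p(n^{-1/2})$, and the central limit theorem applies.

\emph{The variance.} Let $\Sigma_2=\E\chi^2=\int_0^\tau(q^2/y)\,d\Lambda^c$. The difference $\psi-R$ is a function of $(X,Z)$, and $\E(\chi\mid X,Z)=0$. Since $R=0$ for censored subjects,
\[
\E(\psi\chi)=\E(R\chi)=-\E\Big[R\int_0^\tau\one\{T^*\ge u\}\frac{q(u)}{y(u)}d\Lambda^c(u)\Big]=-\Sigma_2.
\]
The asymptotic variance is thus $\operatorname{Var}(\psi)-\Sigma_2$. Finally, $\max_i|\hat\psi_i-\psi_i|$ and $\max_i|\hat R_i-R_i|$ are $o_p(1)$, so $\hat q\to q$ and $\hat y\to y$ uniformly by the Glivenko--Cantelli theorem. The law of large numbers gives $\hat\Sigma_1\to\operatorname{Var}(\psi)$ and $\hat\Sigma_2\to\Sigma_2$ in probability.
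\end{proof}

\subsection{Competing risks}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Let $\tilde T^x=T^x$ if $J^x=1$, and $\tilde T^x=\infty$ otherwise. Model \eqref{eq:compmodel} is model \eqref{eq:model} for $\tilde T^x$, and the functions $S_x$ and $\Lambda_x$ of Section \ref{sec:comp} are those of $\tilde T^X$ and $\tilde T^x$. The law of the data determines the cause-specific hazards given $(X,Z)$, and hence $S_x$. The proofs of Proposition \ref{prp:balance} and Theorems \ref{thm:finite}--\ref{thm:rate} involve neither censoring nor finiteness of the failure time, so they apply unchanged.

The proof of Theorem \ref{thm:clt} uses only two properties of $N$: it satisfies \eqref{eq:ipcw}, and it vanishes for censored subjects. Both hold for the redefined $N$. The assumption $\P(T>\tau)>0$ ensures that $y(\tau)>0$ in Lemma \ref{lem:km}.
\end{proof}

\subsection{Multinomial logistic choice of treatment}

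\begin{proof}[Proof of Proposition \ref{prp:logit}]
Write $\eta_x=e^{\alpha_x(z)-\alpha_1(z)}$.

(i) Average $c^\top\pi(u,z)$ over any probability law for $u$. The result is a function of $\eta\in(0,\infty)^K$ that is homogeneous of degree zero. It is analytic, because the integrand is holomorphic and uniformly bounded on $\{|\arg\eta_x|<\pi/4,\ x\le K\}$. If it vanishes with positive probability, it therefore vanishes identically, and letting $\eta_x\to\infty$ gives $c_x=0$ for each $x$. Taking the tilted laws of $U$ proves Condition \ref{ass:rel}. Taking the point mass at $u_0$ verifies the hypothesis of Theorem \ref{thm:unique}.

(ii) Let $U$ take the values $u_1<\dots<u_M$ with probabilities $\omega_i>0$. Let $V$ be the $M\times K$ matrix with entries $V_{ix}=e^{\kappa_xu_i}$. Every square submatrix of $V$ is invertible, since a nonzero real exponential sum with $l$ terms has fewer than $l$ real zeros. We have $\pi_x(u_i,z)=V_{ix}\eta_x/(V\eta)_i$.

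\emph{Step 1: a linear independence property.} If $\sum_{i,x}c_{ix}\pi_x(u_i,z)=0$ on $\cZ$, then $c_{ix}$ does not depend on $x$. Indeed, this rational function of $\eta$ vanishes identically. The linear forms $(V\eta)_i$ are pairwise nonproportional, so each must divide its own numerator $\sum_xc_{ix}V_{ix}\eta_x$.

\emph{Step 2: the linearized equation has only the zero solution.} Suppose that
\begin{equation}\label{eq:null}
\sum_xa_x(t,z)\{\xi_x(t)+H_x(t,z)\}=0\quad\text{on }(0,\tau]\times\cZ,
\end{equation}
where the $\xi_x$ are arbitrary functions and $H_x(\cdot,z)\in\cP$. We claim that $\xi_x+H_x=0$ for every $x$.

In \eqref{eq:null} we may replace $a_x$ by $\sum_i\omega_ie^{-tu_i}\pi_x(u_i,z)$. Let $\mathcal W=\{\sum_iP_i(t)e^{-tu_i}:P_i\in\cP\}$. Apply any linear functional that vanishes on $\mathcal W$, and use Step 1. This shows that $e^{-tu_i}(\xi_x-\xi_1)\in\mathcal W$ for all $i$ and $x$. The case $i=1$ expresses $\xi_x-\xi_1$ through exponentials with nonpositive rates, and the case $i=M$ through exponentials with nonnegative rates. By Lemma \ref{lem:exp}, $\xi_x-\xi_1\in\cP$. Absorbing this polynomial into $H_x$, we may assume that $\xi_x=\xi_1$.

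Now \eqref{eq:null} and Lemma \ref{lem:exp} show that $\mu_i(t)=\sum_x\pi_x(u_i,z)H_x(t,z)$ does not depend on $z$. Fix $t$. Then
\begin{equation}\label{eq:inv}
\mu_i\,(V\eta)_i=\sum_xV_{ix}\eta_xH_x(t,z),\qquad i=1,\dots,M.
\end{equation}
The vectors $\eta$ span $\R^K$, so the column space of $V$ is invariant under $\operatorname{diag}(\mu)$. It is therefore the direct sum of its coordinate projections onto the level sets $I$ of $i\mapsto\mu_i$. Comparing dimensions gives $K=\sum_I\min(K,|I|)$. Since $M>K$, there is only one level set. As $V$ has rank $K$, \eqref{eq:inv} gives $H_x(t,z)=\mu_1(t)$. Then \eqref{eq:null} gives $\xi_1=-\mu_1$, which proves the claim.

\emph{Step 3: reduction to finitely many times.} For each $z$ the functions $t^la_x(t,z)$, $1\le l\le r$, $x\le K$, are linearly independent, by Lemma \ref{lem:exp} and because $V$ has rank $K$. Some finite set of times therefore gives $A$ full column rank at $z$, and hence near $z$. By compactness one finite set $\cT_0$ works on all of $\cZ$. We include in it the $r$ times used for normalization, one of which is the target time.

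For finite $\cT\supset\cT_0$, let $\mathcal N_\cT$ be the space of functions $\dot g$ such that $A\dot g+B\dot\ell=0$ on $\cZ$ for some $\dot\ell$. These spaces have finite dimension, because $\dot\ell$ determines $\dot g$, and they decrease as $\cT$ grows. An element of all of them satisfies \eqref{eq:null} with $H_x=\dot g_x^\top\phi$ and with $\xi$ vanishing at the normalization times. By Step 2, $H_x(\cdot,z)$ vanishes at these $r$ positive times, so $\dot g=0$. Hence $\mathcal N_\cT=\{0\}$ for some finite $\cT$ and all larger ones.

For such a set, suppose that $\Omega\dot\ell=0$. Then $QB\dot\ell=0$ on $\cZ$ by continuity, so $B\dot\ell=-A\dot g$ for some $\dot g\in\mathcal N_\cT$. Thus $B\dot\ell=0$, and Condition \ref{ass:rel} gives $\dot\ell=0$.
\end{proof}

\end{document}
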